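# A Zero–One Law for Clustering Functions with Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling-based neural operator sees its input through finitely many point values. We determine when a number of values that does not depend on the data suffices to cluster functions in a reproducing kernel Hilbert space (RKHS). Every separable RKHS falls into one of two cases. In the first, $O(K\log K/\varepsilon^2)$ sensors give a $(1+\varepsilon)$-optimal $K$-means clustering for every distribution with a finite second moment, and this bound is best possible in general. In the second, every fixed number of sensors is essentially useless on some pair of arbitrarily well separated Gaussian clusters, even with adaptive placement.

A pointwise domination inequality decides which case holds. In the first case we also control false positives and recover clusters from unlabeled sensor readings. A radial kernel with a positive nonincreasing spectral density belongs to the first case exactly when that density is doubling, and its sensor complexity is then $\Theta(K/\varepsilon^2)$. This includes all Matérn kernels. The Gaussian kernel belongs to the second case, as does every analytic kernel of infinite rank on a compact set.

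## 1. Introduction

Neural operators are usually studied as regression models. Li, Lara Benitez, Hong, Kratsios, McNicholas and de Hoop [1] recently studied them as clustering models. They proved that sampling-based neural operators approximate $K$-means cells in the upper Kuratowski sense, on locally compact subsets of an RKHS with a complete interpolating sampling sequence. Their result gives no bound on the number of sensors. It also leaves open what a sampling assumption is needed for, and Sobolev spaces do not satisfy theirs.

In this paper we find the necessary and sufficient condition, together with the optimal number of sensors. The answer has a gap. Suppose that a bounded number of point values always does slightly better than a coin flip on two distant Gaussian clusters. Then near-optimal clustering is possible for every distribution and every $K$, with a number of sensors nearly linear in $K$. No compactness, smoothness or separation of the data is required. On the kernel side, too much smoothness turns out to be an obstruction.

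### 1.1. Problem Formulation

Let $\mathcal H\ne\{0\}$ be a real separable RKHS on a set $\mathcal X$, and write $\kappa_x=\kappa(\cdot,x)$. Let $X\sim\mu$ be a random function with $\mathbb E\|X\|^2<\infty$. As in [1], distances are measured in the norm of $\mathcal H$. For a labeling $\phi:\mathcal H\to\{1,\dots,K\}$, put

$$
\mathcal J_\mu(\phi)=\min_{f_1,\dots,f_K}\mathbb E\|X-f_{\phi(X)}\|^2,\qquad
\mathrm{OPT}_K(\mu)=\inf_{f_1,\dots,f_K}\mathbb E\min_k\|X-f_k\|^2 .
$$

An *$S$-sensor rule* is a labeling that is a Borel function of $h(x_1),\dots,h(x_S)$, for fixed points $x_s\in\mathcal X$. The *sensor complexity* $S_{\mathcal H}(K,\varepsilon)$ is the least $S$ such that every $\mu$ admits an $S$-sensor rule with

$$
\mathcal J_\mu(\phi)\le(1+\varepsilon)\,\mathrm{OPT}_K(\mu).
$$

The rule and its sensors may depend on $\mu$. Their number may not.

For a single $\mu$ with $\mathrm{OPT}_K(\mu)>0$, finitely many sensors always suffice. Indeed, near-optimal centers can be chosen in the dense span of the $\kappa_x$, and the nearest such center is determined by finitely many values. Qualitative approximation therefore does not distinguish between kernels. We ask for which $\mathcal H$ the number $S_{\mathcal H}(K,\varepsilon)$ is finite, and how large it is.

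### 1.2. Outline

Section 2 fixes the framework. Section 3 states the zero–one law, its constructive consequences and its sharpness. Section 4 decides the law for standard kernels, and Section 5 discusses earlier work. All proofs are in Appendix A.

## 2. Learning Cluster Assignments from Point Samples

### 2.1. Cluster Sets and Margins

For distinct centers $f_1,\dots,f_K$, with $K\ge2$, define

$$
m_{kj}=\frac{f_k+f_j}{2},\qquad u_{kj}=\frac{f_k-f_j}{\|f_k-f_j\|},\qquad
\Psi_k(h)=\min_{j\ne k}\,\langle h-m_{kj},u_{kj}\rangle .
$$

The $k$-th cluster is $C_k=\{\Psi_k\ge0\}$. On $C_k$, the margin $\Psi_k$ is the distance to the boundary.

### 2.2. Sampling-Based Neural Operators and Stencils

Following [1], a *sampling-based neural operator* (SNO) is a map $\hat f:\mathcal H\to\mathbb R^K$ obtained by applying a ReLU network to $h(x_1),\dots,h(x_S)$. Its label is the index of its largest output, with ties broken by index. All our upper bounds on $S_{\mathcal H}$ are attained by SNOs.

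An *adaptive* $S$-sensor rule may choose each $\kappa_{x_s}$, and its final label, measurably from the earlier readings and an independent random seed.

An *$r$-point stencil* is an element $\ell=\sum_{s=1}^ra_s\kappa_{x_s}$, so that $\langle\ell,h\rangle=\sum_sa_sh(x_s)$. We write $\mathcal D_r$ for the set of these.

**Definition 1.** The space $\mathcal H$ is *$r$-sampling* with constant $\Lambda$ if there are a measure space $(\Omega,\nu)$ and a weakly measurable family $\ell_\omega\in\mathcal D_r$ such that

$$
\|h\|^2\le\int\langle\ell_\omega,h\rangle^2\,d\nu(\omega)\le\Lambda\|h\|^2\qquad(h\in\mathcal H).
$$

The spaces of [1] are $1$-sampling, with $\nu$ a counting measure.

## 3. The Zero–One Law for Clustering

**Theorem 1 (Zero–One Law).** *The following are equivalent.*

1. *(Weak detection.) There are $r\in\mathbb N$ and $R,\beta>0$ with this property. For every $v$ of norm $R$ and every centered Gaussian $G\in\mathcal H$ with $\mathbb E\|G\|^2\le1$, some adaptive $r$-sensor rule recovers an independent uniform sign $\sigma$ from $\sigma v+G$ with probability at least $\frac12+\beta$.*

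2. *(Domination.) There are $r\in\mathbb N$ and $A<\infty$ such that, for every $v\in\mathcal H$ and every positive trace-class operator $\Sigma$,*
$$
\langle\ell,v\rangle^2\le\langle\ell,\Sigma\ell\rangle\ \text{ for all }\ell\in\mathcal D_r\quad\Longrightarrow\quad\|v\|^2\le A\operatorname{tr}\Sigma .
$$

3. *(Unbiased stencils.) There are $r\in\mathbb N$ and $1\le\Gamma<\infty$ such that every $g\in\mathcal H$ admits a countably valued random $\ell\in\mathcal D_r$ with*
$$
\mathbb E\langle\ell,h\rangle=\langle g,h\rangle,\qquad\mathbb E\langle\ell,h\rangle^2\le\Gamma\|g\|^2\|h\|^2\qquad(h\in\mathcal H).
$$

4. *(Near-optimal clustering.) There is $c_{\mathcal H}<\infty$ with $S_{\mathcal H}(K,\varepsilon)\le c_{\mathcal H}K\log K/\varepsilon^2$ for all $K\ge2$ and $0<\varepsilon\le1$.*

5. *(Any guarantee at all.) $S_{\mathcal H}(K,\varepsilon)<\infty$ for some $K\ge2$ and some $\varepsilon<\infty$.*

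6. *(Near-optimal encoding.) There is $c<\infty$ such that every $d$-dimensional subspace $V$ admits a random linear map $\mathcal R:\mathcal H\to V$, using at most $cd^3$ point values, with $\mathbb E\|h-\mathcal Rh\|^2\le2\operatorname{dist}(h,V)^2$ for all $h$.*

*If these conditions fail, then for every $S$ and $\eta>0$ there is a mixture $\mu$ of two Gaussians such that*

$$
\mathrm{OPT}_2(\mu)\le\eta\,\mathrm{OPT}_1(\mu)\qquad\text{and}\qquad\mathcal J_\mu(\phi)\ge(1-\eta)\,\mathrm{OPT}_1(\mu)
$$

*for every adaptive $S$-sensor rule $\phi$, with any number of labels.*

We call $\mathcal H$ *clusterable* when these conditions hold. For $r=1$, domination says that $v(x)^2\le\sum_ih_i(x)^2$ on $\mathcal X$ implies $\|v\|^2\le A\sum_i\|h_i\|^2$. Condition 6 shows that the same law governs the input encoder of a sampling-based operator, whatever its task.

In the next two theorems, $r$ and $\Gamma$ are as in condition 3, and the constants in $O(\cdot)$ are absolute.

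### 3.1. Recovering the Cluster Sets

**Theorem 2 (Quantitative Universal Clustering).** *Let $\mathcal H$ be clusterable, let $f_1,\dots,f_K$ be distinct, and let $0<\varepsilon\le1$ and $0<\delta\le\frac12$. There is a random SNO $\hat f$ with*

$$
O\big(r\Gamma K\log(K/\delta)/\varepsilon^2\big)\ \text{sensors}\qquad\text{and}\qquad O\big(K^2\log^2(K/\delta)\big)\ \text{neurons}
$$

*whose label $\phi$ satisfies the following for each $h\in\mathcal H$.*

*(a) $\mathbb E\|h-f_{\phi(h)}\|^2\le(1+\varepsilon)\min_k\|h-f_k\|^2$.*

*(b) With probability at least $1-\delta$, $\|h-f_{\phi(h)}\|\le(1+\varepsilon)\min_k\|h-f_k\|$.*

*(c) If $h$ and the centers have norm at most $R$, then with probability at least $1-\delta$, $|\hat f_k(h)-\Psi_k(h)|\le\varepsilon R$ for all $k$.*

Part (c) quantifies the one-sided guarantee sought in [1]. Take $\hat C_k=\{\hat f_k\ge2\varepsilon R\}$. With probability at least $1-\delta$, the input $h$ is a false positive for no cluster, and it is accepted whenever its margin is at least $3\varepsilon R$.

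Part (b) extends to classes of arbitrary shape. Suppose the classes are at mutual distance at least $\gamma$, and their union contains a $\gamma/3$-net of $M$ points. Use the net as centers, with $\varepsilon=1$. Then $O(r\Gamma M\log(M/\delta))$ sensors identify the class of each member with probability at least $1-\delta$.

### 3.2. Discovering the Clusters from Unlabeled Readings

The centers need not be known when the sensors are placed. Let $g_1,\dots,g_N\in\mathcal H$ be data and let $V$ be a subspace. For a partition $\pi$ of $\{1,\dots,N\}$, set

$$
\mathcal J^V(\pi)=\sum_{I\in\pi}\min_{f\in V}\sum_{n\in I}\|g_n-f\|^2,\qquad\mathcal J=\mathcal J^{\mathcal H}.
$$

All partitions below have at most $K$ parts.

**Theorem 3 (Discovery).** *Let $\mathcal H$ be clusterable, $\dim V=d\ge1$, $K\ge2$ and $0<\varepsilon\le\frac12$. One can draw $O(r\Gamma d\log K/\varepsilon^2)$ sensors independently of the data and compute an objective $\hat{\mathcal J}$ from the readings, so that with probability at least $0.99$,*

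$$
\Big|\hat{\mathcal J}(\pi)+\sum_n\operatorname{dist}(g_n,V)^2-\mathcal J^V(\pi)\Big|\le\varepsilon\,\mathcal J^V(\pi)\qquad\text{for every }\pi .
$$

*Consequently, a minimizer $\hat\pi$ of $\hat{\mathcal J}$ satisfies $\mathcal J(\hat\pi)\le(1+O(\varepsilon))\min\mathcal J$, with probability at least $0.97$, in either of the following cases.*

*(a) $V$ is spanned by $K+\lceil K/\varepsilon\rceil$ leading eigenvectors of $\sum_ng_n\otimes g_n$.*

*(b) Each part of an optimal partition holds at least a fraction $p$ of the data, and $V$ is spanned by a uniform sample of $O((\log K+1/\varepsilon)/p)$ data functions.*

In case (b), only the small pilot sample has to be known in full. Every other function is read at a number of points that does not depend on $N$.

### 3.3. Sharpness

**Theorem 4.** *(a) If $\mathcal H$ is $r$-sampling with constant $\Lambda$, then $S_{\mathcal H}(K,\varepsilon)=O(r\Lambda^2K/\varepsilon^2)$ for $0<\varepsilon\le1$.*

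*(b) There is a clusterable RKHS $\mathcal H_*$ with $S_{\mathcal H_*}(K,\varepsilon)=\Theta(K\log K/\varepsilon^2)$ for all $K\ge2$ and $0<\varepsilon\le\frac1{100}$.*

Thus Theorem 1 cannot be improved, and no sampling inequality as in Definition 1 is necessary for clusterability.

## 4. An Illustration: Matérn versus Gaussian Kernels

Let $\rho:(0,\infty)\to(0,\infty)$ be nonincreasing, with $\rho(|\cdot|)\in L^1(\mathbb R^D)$, and consider

$$
\kappa(x,y)=\int_{\mathbb R^D}e^{i\xi\cdot(x-y)}\rho(|\xi|)\,d\xi .
$$

**Theorem 5 (Radial Kernels).** *The RKHS of $\kappa$ is clusterable if and only if*

$$
\sup_{t>0}\frac{\rho(t)}{\rho(2t)}<\infty .
$$

*In that case $S_{\mathcal H}(K,\varepsilon)=\Theta(K/\varepsilon^2)$ for all $K\ge2$ and $0<\varepsilon\le\varepsilon_0$. The number $\varepsilon_0$ and the implied constants depend only on $\kappa$.*

Every Matérn density $(1+t^2)^{-s}$, with $s>D/2$, passes this test. Every density $e^{-t^\alpha}$, with $\alpha>0$, fails it.

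None of the spaces that pass is covered by [1]. They contain $C_c^\infty$, so the upper sampling inequality of [1] allows only finitely many nodes in a ball. A bump function avoiding these nodes then violates the lower inequality.

On a bounded observation window, analyticity alone is an obstruction.

**Theorem 6 (Analytic Kernels).** *Let $\mathcal X\subset\mathbb R^D$ be compact and $\dim\mathcal H=\infty$. Suppose that all functions in $\mathcal H$ have bounded holomorphic extensions to one open set $U\subset\mathbb C^D$ containing $\mathcal X$. Then $\mathcal H$ is not clusterable.*

By Fourier inversion and Cauchy–Schwarz, this applies to any stationary kernel whose spectral density has an exponential moment, restricted to an infinite compact set. Examples are the Gaussian, inverse multiquadric and sinc kernels.

The mechanism is simple. In such a space, a function of unit norm can be so small, together with many of its derivatives, that noise of negligible norm hides it from all $r$-point stencils.

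## 5. Related Work

### 5.1. Feature Selection for Clustering

When the $\kappa_x$ form an orthonormal basis, sensor placement is feature selection. Cohen, Elder, Musco, Musco and Persu [2] showed that $O(K/\varepsilon^2)$ reweighted coordinates preserve all $K$-means costs. In that special case, their bound is better than Theorem 3. Herold et al. [3] find an approximate nearest center in $\ell_2$ with $O(K\log(K/\delta)/(\varepsilon^3\delta^2))$ coordinate probes. With unrestricted linear measurements, $O(\log(K/\varepsilon)/\varepsilon^2)$ suffice [4]. These works assume a favorable family of measurements. Theorem 1 concerns an arbitrary family of bounded linear measurements, since any such family that separates points defines an RKHS.

### 5.2. Operator Learning and Sampling Recovery

Near-optimal randomized recovery in $L^2$ is well understood [5], and Theorem 4(a) is a short consequence of it. For recovery in the RKHS norm, the sensor bounds in [6, 7] depend on the regularity of the subspace being approximated. Those works seek guarantees for all inputs simultaneously. Condition 6 asks for a guarantee in expectation, uniformly over subspaces, and Theorem 1 says exactly when one exists. Other drawbacks of the Gaussian kernel are discussed in [8]. We are not aware of an earlier form of the dichotomy or of the criteria in Section 4.

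### 5.3. Methods

Step 2 below is a separation argument of the kind used for Pietsch's domination theorem. Hinrichs [9] applied related ideas to importance sampling in an RKHS. Medians of means and tournaments are standard in robust estimation [10]. The exponential-sum inequality in A.5 is a discrete form of one due to Borwein and Erdélyi [11]. The two choices of $V$ in Theorem 3 come from [2] and [12].

## 6. Conclusion

A single inequality on the RKHS decides whether sampling-based neural operators can cluster with a distribution-free number of sensors. If it holds, they need at most order $K\log K/\varepsilon^2$ sensors. If it fails, no architecture helps.

Our model, like that of [1], uses exact point values, and the results concern information rather than computation. We do not analyze gradient training or the cost of minimizing $\hat{\mathcal J}$. The impossibility statements allow adaptive sensors, whereas the lower bounds of order $K/\varepsilon^2$ and $K\log K/\varepsilon^2$ are for the fixed sensors of an SNO.

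## Appendix A. Proofs

### A.1. Auxiliary Results

**Lemma 1 (Masking).** *Let $G$ be centered Gaussian with covariance $\Sigma$, and suppose that $\langle\ell,v\rangle^2\le\theta\langle\ell,\Sigma\ell\rangle$ for all $\ell\in\mathcal D_S$. Then the outputs of an adaptive $S$-sensor rule on $v+G$ and on $-v+G$ are within $\sqrt\theta$ in total variation. For fixed sensors, the hypothesis is needed only on their span.*

*Proof.* Fix the seed. Orthonormalize $\kappa_{x_1},\kappa_{x_2},\dots$ successively for the form $\langle\cdot,\Sigma\,\cdot\rangle$. A residual of seminorm zero lies in $\mathcal D_S\cap\ker\Sigma$. It annihilates both $v$ and $G$, so it may be discarded.

The remaining vectors $q_t$ depend only on earlier readings, and the readings are equivalent to the numbers $\langle q_t,X\rangle$. Given the past, $\langle q_t,X\rangle$ has law $N(\langle q_t,v\rangle,1)$ if $X=v+G$, and law $N(0,1)$ if $X=G$.

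Apply the hypothesis to $\ell=\sum_t\langle q_t,v\rangle q_t\in\mathcal D_S$. This gives $\sum_t\langle q_t,v\rangle^2\le\theta$. By the chain rule, the Kullback–Leibler divergence between the two sequences of readings is at most $\theta/2$. The same holds for $-v$. Pinsker's inequality and the triangle inequality finish the proof. ∎

Fix an integer $q\ge2$ and put $B=12q-1$. For a sequence $Z_1,\dots,Z_B$, let $Z^*$ be the $q$-th largest of the $|Z_b|$.

**Lemma 2 (Medians).** *(a) If $Y_b-y=\sum_{a=1}^6Z_{a,b}$, then $|\operatorname{med}_bY_b-y|\le\sum_aZ_a^*$.*

*(b) If the $Z_b$ are independent and $\mathbb EZ_b^2\le\eta^2$, then $\mathbb E(Z^*)^q\le2(6\eta)^q$.*

*(c) Let $0<\delta\le1$ and $2^q\ge2K^2/\delta$. If $M$ is the maximum of at most $K^2$ variables $Z^*$ as in (b), then $\mathbb EM^2\le(12\eta)^2$ and $\mathbb P(M>12\eta)\le\delta/4$.*

*Proof.* At most $6(q-1)<B/2$ indices $b$ have $|Z_{a,b}|>Z_a^*$ for some $a$. This gives (a). Chebyshev's inequality and $\binom Bq\le36^q$ give

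$$
\mathbb P(Z^*>6\lambda\eta)\le\lambda^{-2q}.
$$

Integration gives (b). Finally, $\mathbb EM^q\le2K^2(6\eta)^q\le(12\eta)^q$ and $\mathbb P(M>12\eta)\le K^24^{-q}\le\delta/4$. ∎

**Lemma 3 (Anchoring).** *Suppose $S_{\mathcal H}(K,\varepsilon)\le S$. Let $f_1,\dots,f_K$ be distinct, and let $X$ satisfy $0<a:=\mathbb E\min_k\|X-f_k\|^2<\infty$. Then some $S$-sensor rule has $\mathbb E\|X-f_{\phi(X)}\|^2\le(1+2\varepsilon)a$.*

*Proof.* Let $\mu=\frac{1-\tau}K\sum_k\delta_{f_k}+\tau\operatorname{Law}(X)$, so that $\mathrm{OPT}_K(\mu)\le\tau a$. Take a rule $\phi$ and centers $f'_k$ of cost at most $(1+\varepsilon)\tau a$. Then

$$
\|f_k-f'_{\phi(f_k)}\|^2\le\frac{K(1+\varepsilon)\tau a}{1-\tau},\qquad\mathbb E\|X-f'_{\phi(X)}\|^2\le(1+\varepsilon)a .
$$

For small $\tau$ the labels $\phi(f_k)$ are distinct, so we may relabel to have $\phi(f_k)=k$. The triangle inequality in $L^2$ gives the claim once $\tau$ is small enough. ∎

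### A.2. Proof of Theorems 1 and 2

#### Step 1 – Without Domination, Clusters Can Be Hidden

Suppose condition 2 fails. Fix $S$ and $0<\theta<1$. There are a unit vector $v$ and an operator $\Sigma_0$ that dominates $v$ on $\mathcal D_S$, with $\operatorname{tr}\Sigma_0<\theta^2$. Let $G$ be centered Gaussian with covariance $\Sigma_0/\theta$, and let $X=\sigma v+G$. Then

$$
\mathrm{OPT}_2\le\mathbb E\|G\|^2\le\theta,\qquad\mathrm{OPT}_1\ge1 .
$$

Let $Y$ be the output of an adaptive $S$-sensor rule. The quantity $\mathbb E|\mathbb E[\sigma\mid Y]|$ is the total variation distance between the laws of $Y$ given $\sigma=\pm1$. By Lemma 1 it is at most $\sqrt\theta$. Hence

$$
\mathrm{OPT}_1-\mathcal J_\mu(\phi)=\mathbb E\big\|\mathbb E[X\mid Y]\big\|^2\le(\theta^{1/4}+\theta^{1/2})^2\le4\sqrt\theta .
$$

Taking $\theta$ small proves the last assertion of Theorem 1 and shows that condition 5 fails. For $\theta\le R^{-2}$, the input $RX$ is admissible in condition 1, and its sign is recovered with probability at most $(1+\sqrt\theta)/2$. So condition 1 fails too. Thus $1\Rightarrow2$ and $5\Rightarrow2$.

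#### Step 2 – From Domination to Unbiased Stencils

Assume condition 2. Let $\mathcal B$ be the set of means $\mathbb E\ell$, where $\ell$ is a finitely valued random element of $\mathcal D_r$ with $\|\mathbb E\,\ell\otimes\ell\|_{\rm op}\le1$. This set is convex, symmetric and bounded. Fix $v\ne0$ and put $s=\sup_{b\in\mathcal B}\langle b,v\rangle$.

Consider a convex combination $M=\sum_ip_i\,\ell_i\otimes\ell_i$ of stencils with $\langle\ell_i,v\rangle=1$. Such stencils exist because $v$ is not the zero function. The random stencil equal to $\ell_i/\|M\|_{\rm op}^{1/2}$ with probability $p_i$ shows that $s>0$ and $\|M\|_{\rm op}\ge s^{-2}$.

The convex set of all such $M$ therefore misses the open ball of radius $s^{-2}$ in the space of compact self-adjoint operators. The dual of that space consists of the self-adjoint trace-class operators. By the Hahn–Banach theorem, there is such an operator $T$ with $\operatorname{tr}|T|=1$ and

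$$
\langle\ell,T\ell\rangle\ge s^{-2}\qquad\text{whenever }\ell\in\mathcal D_r\text{ and }\langle\ell,v\rangle=1 .
$$

By homogeneity, $\Sigma=s^2|T|$ dominates $v$ on $\mathcal D_r$. Hence $\|v\|\le\sqrt A\,s$. As $v$ was arbitrary, the closure of $\sqrt A\,\mathcal B$ contains the unit ball.

Successive approximation now writes any unit vector as $g=\sqrt A\sum_{n\ge0}2^{-n}b_n$, where $b_n=\mathbb E\ell_n\in\mathcal B$. Let $\ell=2\sqrt A\,\ell_n$ with probability $2^{-n-1}$. This proves condition 3, with the same $r$ and $\Gamma=\max(1,4A)$.

#### Step 3 – Construction of the Neural Operator

Assume condition 3. Let $V$ have an orthonormal basis $e_1,\dots,e_d$, and let $P$ be the orthogonal projection onto $V$. Draw $\zeta=\sum_i\pm e_i$ with independent uniform signs. Given $\zeta$, draw an unbiased stencil $\ell$ for $\zeta$.

For $u\in V$, the product $\langle\zeta,u\rangle\langle\ell,h\rangle$ has mean $\langle u,h\rangle$ and second moment at most $\Gamma d\|u\|^2\|h\|^2$. Averaging $m$ independent copies gives a linear map $Th=\frac1m\sum_s\langle\ell_s,h\rangle\zeta_s$. It uses $rm$ point values and satisfies

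$$
\mathbb E\langle Th-h,u\rangle^2\le\frac{\Gamma d}{m}\|u\|^2\|h\|^2\qquad(u\in V,\ h\in\mathcal H).\tag{A.1}
$$

To prove Theorem 2, take $V=\operatorname{span}\{u_{kj}\}$, so that $d\le K-1$. Put $\eta=\varepsilon/700$ and $m=\lceil\Gamma d/\eta^2\rceil$, and let $q$ be minimal with $2^q\ge2K^2/\delta$. Draw independent copies $T_1,\dots,T_B$ and define

$$
t_{kj}(h)=\operatorname{med}_b\langle T_b(h-m_{kj}),u_{kj}\rangle,\qquad\hat f_k(h)=\min_{j\ne k}t_{kj}(h).
$$

Since $B$ is odd, $t_{jk}=-t_{kj}$. Each $t_{kj}$ is a median of $B$ affine functions of the readings, and a sorting network computes it with $O(B^2)$ ReLU neurons. So $\hat f$ is an SNO of the stated size.

Write $e_b(u,h)=\langle T_bh-h,u\rangle$ and $W=\max_{k\ne j}e^*(u_{kj},u_{kj})$. We condition the whole construction on the event $W\le12\eta$, which does not depend on the input. By Lemma 2 it has probability at least $\frac12$, so conditioning at most doubles probabilities and expectations of nonnegative variables.

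Fix $h$, let $f_i$ be a nearest center, and put $\varrho=\|h-f_i\|$. Define

$$
U=\varrho^{-1}\max_{j\ne i}e^*(u_{ij},h-f_i),\qquad Z=U+W,
$$

with $U=0$ if $\varrho=0$. For $j\ne i$, let $\Delta_j=\|f_i-f_j\|$ and $a_j=\langle h-m_{ij},u_{ij}\rangle\ge0$. Since $h-m_{ij}=(h-f_i)+\frac12\Delta_ju_{ij}$, we have $\frac12\Delta_j\le a_j+\varrho$. Lemma 2(a) and $W\le\frac12$ give

$$
t_{ij}(h)\ge a_j-U\varrho-W(a_j+\varrho)\ge\tfrac12a_j-Z\varrho .
$$

In particular $\hat f_i(h)\ge-Z\varrho$. If the selected label is $j\ne i$, then

$$
-Z\varrho\le\hat f_j(h)\le t_{ji}(h)\le Z\varrho-\tfrac12a_j,
$$

so $a_j\le4Z\varrho$. Moreover $\|h-f_j\|^2=\varrho^2+2\Delta_ja_j\le(\varrho+2a_j)^2$. In all cases, therefore,

$$
\|h-f_{\phi(h)}\|\le(1+8Z)\varrho .
$$

By Lemma 2(c), $(\mathbb EZ^2)^{1/2}\le12(\sqrt2+1)\eta\le29\eta$ and $\mathbb P(Z>24\eta)\le\delta$. These bounds give (a) and (b).

For (c), note that $\|h-m_{kj}\|\le2R$. By Lemma 2(c), with probability at least $1-\delta$, all the numbers $e^*(u_{kj},h-m_{kj})$ are at most $24\eta R\le\varepsilon R$. Lemma 2(a) finishes the proof of Theorem 2.

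#### Step 4 – Closing the Equivalences

$3\Rightarrow4$. Choose $K$ distinct centers of cost at most $(1+\varepsilon)\mathrm{OPT}_K(\mu)$. This is possible also when $\mathrm{OPT}_K(\mu)=0$, since $\mu$ then has at most $K$ support points. Integrate Theorem 2(a), with $\delta=\frac12$, against $\mu$. Some realization of the SNO has cost at most $(1+\varepsilon)^2\mathrm{OPT}_K(\mu)$. Rescale $\varepsilon$. The implication $4\Rightarrow5$ is immediate.

$3\Rightarrow1$. Use Theorem 2(b) with centers $\pm v$, where $\|v\|=10$, and with $\varepsilon=1$ and $\delta=\frac14$. We have $\|G\|\le4$ with probability at least $\frac{15}{16}$. On that event, the wrong center is at distance at least $16$. So the sign is recovered with probability at least $0.7$.

$3\Rightarrow6$. Take $m=\lceil16\Gamma d^3\rceil$ in (A.1). Then $\mathbb E\|Th-Ph\|^2\le\|h\|^2/(16d)$. Summing over a basis of $V$ shows that $\|T|_V-\mathrm{Id}\|_{\rm op}\le\frac12$ with probability at least $\frac34$. Condition on this event and put $\mathcal R=(T|_V)^{-1}T$. For $z=h-Ph$,

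$$
\mathbb E\|h-\mathcal Rh\|^2=\|z\|^2+\mathbb E\|\mathcal Rz\|^2\le\Big(1+4\cdot\frac43\cdot\frac1{16}\Big)\|z\|^2\le2\|z\|^2 .
$$

$6\Rightarrow2$. Take $V=\mathbb Rv$ with $\|v\|=1$. Then $\mathcal Rh=\langle\ell,h\rangle v$ for a random $\ell\in\mathcal D_{\lceil c\rceil}$. We have $\langle\ell,v\rangle=1$ almost surely, and $\mathbb E\langle\ell,h\rangle^2\le(1+\sqrt2)^2\|h\|^2\le6\|h\|^2$. If $\Sigma$ dominates $v$ on $\mathcal D_{\lceil c\rceil}$, then $1\le\mathbb E\langle\ell,\Sigma\ell\rangle\le6\operatorname{tr}\Sigma$. ∎

### A.3. Proof of Theorem 3

**The objective.** Draw $\zeta$ as in Step 3. Given $\zeta$, let $\bar\ell$ and $\bar\ell'$ be independent averages of $\lceil\Gamma d\rceil$ unbiased stencils for $\zeta$. Then

$$
\mathbb E[\langle\bar\ell,h\rangle^2\mid\zeta]\le\langle\zeta,h\rangle^2+\|h\|^2,\qquad\mathbb E\langle\zeta,h\rangle^4\le3\|h\|^4 .
$$

So $\langle\bar\ell,h\rangle\langle\bar\ell',h'\rangle$ has mean $\langle Ph,Ph'\rangle$ and second moment at most $6\|h\|^2\|h'\|^2$. Symmetrize this bilinear form and average $\lceil6/\eta^2\rceil$ copies of it, where $\eta=\varepsilon/23600$.

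Let $Q_1,\dots,Q_B$ be independent such averages, with $q$ minimal subject to $2^q\ge2K^2$. The errors $e_b(h,h')=Q_b(h,h')-\langle Ph,Ph'\rangle$ are symmetric and bilinear, with second moment at most $\eta^2\|h\|^2\|h'\|^2$. Define

$$
M_{nn'}=\operatorname{med}_bQ_b(g_n-g_{n'},g_n-g_{n'}),\qquad\hat{\mathcal J}(\pi)=\sum_{I\in\pi}\frac1{2|I|}\sum_{n,n'\in I}M_{nn'} .
$$

This uses the stated number of sensors. With $\|P(g_n-g_{n'})\|^2$ in place of $M_{nn'}$, the last sum equals $\mathcal J^V(\pi)-\sum_n\operatorname{dist}(g_n,V)^2$.

**The error.** Fix an optimal solution for $\mathcal J^V$, of cost $\mathcal J_*$. Write $g_n=c_n+z_n$, where $c_n$ is the center assigned to $g_n$. Thus $\sum_n\|z_n\|^2=\mathcal J_*$. Let $u$ range over the normalized nonzero differences of these centers, and put

$$
W=\max_ue^*(u,u),\qquad U_n=\max_ue^*(u,z_n),\qquad Y_{nn'}=e^*(z_n,z_{n'}).
$$

Empty maxima are zero. Let $F_{nn'}=Y_{nn'}$ if $Y_{nn'}>12\eta\|z_n\|\|z_{n'}\|$, and let $F_{nn'}=0$ otherwise.

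Expand $e_b$ at $(c_n-c_{n'})+z_n-z_{n'}$ into six terms. Lemma 2(a) and the inequality $2ab\le\eta a^2+b^2/\eta$ bound $\big|M_{nn'}-\|P(g_n-g_{n'})\|^2\big|$ by

$$
(W+2\eta)\|c_n-c_{n'}\|^2+\frac{U_n^2+U_{n'}^2}\eta+Y_{nn}+Y_{n'n'}+24\eta\|z_n\|\|z_{n'}\|+2F_{nn'} .
$$

For any $\pi$, the triangle inequality gives

$$
\sum_{I\in\pi}\frac1{2|I|}\sum_{n,n'\in I}\|c_n-c_{n'}\|^2=\sum_{I\in\pi}\min_f\sum_{n\in I}\|c_n-f\|^2\le2\mathcal J_*+2\mathcal J^V(\pi)\le4\mathcal J^V(\pi).
$$

Treat the last two terms of the pointwise bound by Cauchy–Schwarz. The total error for $\pi$ is then at most

$$
4(W+2\eta)\mathcal J^V(\pi)+\sum_n\Big(\frac{U_n^2}\eta+Y_{nn}\Big)+12\eta\,\mathcal J_*+\sqrt K\,\|F\|_{\rm Fro}.\tag{A.2}
$$

Lemma 2 gives $\mathbb EW\le12\eta$, $\mathbb EU_n^2\le144\eta^2\|z_n\|^2$ and $\mathbb EY_{nn}\le12\eta\|z_n\|^2$. It also gives

$$
\mathbb EF_{nn'}^2\le(12\eta)^{2-q}\,2(6\eta)^q\|z_n\|^2\|z_{n'}\|^2\le\frac{(12\eta)^2}{K^2}\|z_n\|^2\|z_{n'}\|^2 ,
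$$

whence $\mathbb E\|F\|_{\rm Fro}\le12\eta\mathcal J_*/K$. Since $\mathcal J_*\le\mathcal J^V(\pi)$, the expression (A.2) is at most $\Xi\,\mathcal J^V(\pi)$, where $\Xi$ does not depend on $\pi$ and $\mathbb E\Xi\le236\eta$. Markov's inequality proves the uniform estimate. On that event,

$$
\mathcal J(\hat\pi)\le\mathcal J^V(\hat\pi)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathcal J_* .
$$

**The subspace.** It remains to show that $\mathcal J_*\le(1+\varepsilon)\min\mathcal J$.

In case (a), let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues, and let $\bar g_I$ be the mean over $I$. Since $K$ centers span at most $K$ dimensions, $\min\mathcal J\ge\sum_{i>K}\lambda_i$. Therefore

$$
\mathcal J^V(\pi)-\mathcal J(\pi)=\sum_{I\in\pi}|I|\,\|\bar g_I-P\bar g_I\|^2\le K\lambda_{d+1}\le\varepsilon\min\mathcal J .
$$

In case (b), Chernoff's inequality shows that, with probability at least $0.99$, every optimal cluster receives at least $100/\varepsilon$ pilot functions. Condition on the clusters from which the pilots were drawn. The mean of $t$ uniform draws from a cluster lies in $V$, and using it as the center multiplies the cost of that cluster by $1+1/t$ in expectation. Markov's inequality, applied to the excess cost, completes the proof. ∎

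### A.4. Proof of Theorem 4

**(a)** We use [5, Theorem 1]. For any measure $\nu$ and any $d$-dimensional subspace $E\subset L^2(\nu)$, it provides a random weighted least-squares map $u\mapsto\tilde u\in E$. This map is linear, uses $O(d)$ values of $u$, and satisfies $\mathbb E\|u-\tilde u\|^2\le c_0\operatorname{dist}(u,E)^2$ with $c_0$ absolute.

Fix centers, let $V$ be their span, and let $\varrho=\min_k\|h-f_k\|$. Put $(Lh)(\omega)=\langle\ell_\omega,h\rangle$. Applying the cited result to $E=LV$ gives $\tilde h\in V$, computed from $O(rK)$ values of $h$, with

$$
\mathbb E\|h-\tilde h\|^2\le c_0\Lambda\varrho^2 .
$$

The operator $F=L^*L$ satisfies $\mathrm{Id}\preceq F\preceq\Lambda\,\mathrm{Id}$. Setting $a_\omega=PF^{-1}\ell_\omega$, we have

$$
Ph=\int a_\omega\langle\ell_\omega,h\rangle\,d\nu,\qquad\int\|a_\omega\|^2d\nu=\operatorname{tr}(PF^{-1}P)\le K .
$$

Importance sampling with $m$ independent draws, from the density proportional to $\|a_\omega\|^2$, gives a linear map $T$ with $\mathbb E\|Th-Ph\|^2\le K\Lambda\|h\|^2/m$. Draw it independently of $\tilde h$ and put $\hat h=\tilde h+T(h-\tilde h)$. Then

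$$
\mathbb E\|\hat h-Ph\|^2=\mathbb E\|(T-P)(h-\tilde h)\|^2\le c_0\Lambda^2K\varrho^2/m .
$$

The center nearest to $\hat h$ is within $\varrho+2\|\hat h-Ph\|$ of $h$, by the triangle inequality in $V$ and Pythagoras' theorem. It is found by maximizing affine functions of the readings. Take $m$ of order $\Lambda^2K/\varepsilon^2$ and conclude as in Step 4.

**(b)** For each $K\ge2$ and $S\ge1$ we construct a block $\mathbb R^K\oplus\mathbb R^n$. Choose a finite subset $Q$ of the unit ball of $\mathbb R^K$ with $0\in Q$ and $\max_{p\in Q}\langle p,x\rangle\ge\|x\|/2$ for all $x$. For each $p\in Q$, choose an orthonormal basis $(b_{p,i})_{i\le n}$ of $\mathbb R^n$, in such a way that

$$
|\langle b_{p,i},b_{p',i'}\rangle|\le\frac1{2S}\qquad(p\ne p').
$$

Independent random bases have this property with positive probability when $n$ is large.

The sensors of the block are the vectors $\ell_{p,i}=(p,\sqrt n\,b_{p,i})$, and they span it. Let $\mathcal H_*$ be the Hilbert direct sum of all blocks. Its elements are regarded as functions on the set of all sensors, through the inner product.

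*Domination.* Suppose $\Sigma$ dominates $v$ on $\mathcal D_1$. Let $(x,y)$ be the component of $v$ in one block, and let $t$ be the trace of the corresponding diagonal block of $\Sigma$. Summing the domination inequality over the sensors with $p=0$ gives $\|y\|^2\le t$.

For any $p$, we have $\frac1n\sum_i\ell_{p,i}\otimes\ell_{p,i}\preceq2\,\mathrm{Id}$. Averaging over $i$ and using Minkowski's inequality gives $|\langle p,x\rangle|\le\sqrt{2t}+\|y\|$. Hence $\|x\|^2+\|y\|^2\le25t$. Summing over blocks proves condition 2, and so the upper bound.

*Lower bound.* Put $\theta=9\varepsilon$ and $S=\lfloor K\log K/(16\theta^2)\rfloor\ge1$, and work in the block $(K,S)$. Take centers $(e_k,0)$ and input $X=(\theta e_Y,G)$, where $Y$ is uniform on $\{1,\dots,K\}$ and $G\sim N(0,\mathrm{Id}/n)$ is independent of $Y$.

Sensors of other blocks read zero. At most $S$ distinct sensors of this block read $\theta\langle p_s,e_Y\rangle$ plus Gaussian noise. By Gershgorin's theorem, the covariance of this noise is at least $\frac12\mathrm{Id}$. The Kullback–Leibler divergence from pure noise, averaged over $Y$, is therefore at most

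$$
\frac{\theta^2}K\sum_s\|p_s\|^2\le\frac{\log K}{16}.
$$

So any rule misses $Y$ with probability at least $\frac14$. This follows from Fano's inequality if $K\ge4$, and from Pinsker's inequality if $K\le3$.

The center $(e_Y,0)$ is the nearest one, and its expected cost is at most $2$. Every other center costs exactly $2\theta$ more. The expected excess is thus at least $\theta/2>4\varepsilon$. Lemma 3 gives $S_{\mathcal H_*}(K,\varepsilon)>S$. ∎

### A.5. Proof of Theorem 5

Put $w=1/\rho$. Up to a constant factor, $\|h\|^2=\int|\hat h(\xi)|^2w(|\xi|)\,d\xi$. Below, constants may depend on $\kappa$, and $x^{(1)}$ is the first coordinate of $x$.

#### Step 1 – Doubling Is Necessary

Assume condition 2 for some $r$. Let $\chi\ne0$ be a real Schwartz function with spectrum in $|\xi|\le\frac12$. With $\vartheta=x^{(1)}/(2r)$, put

$$
v=\chi\cos(5r\vartheta),\qquad h_k=\chi\cos^k\vartheta\quad(0\le k<r).
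$$

The spectrum of $v\ne0$ lies in $2\le|\xi|\le3$, and that of each $h_k$ lies in $|\xi|\le1$.

Now $\cos(5r\vartheta)$ is a fixed polynomial in $\cos\vartheta\in[-1,1]$. Consider its Lagrange interpolant at up to $r$ distinct nodes in $[-1,1]$. By Newton's formula, the coefficient vector of the interpolant has norm at most some $b=b(r)$, whatever the nodes.

So on any $r$ points of $\mathbb R^D$, the function $v$ agrees with some $\sum_k\alpha_kh_k$ with $\|\alpha\|_2\le b$. It follows that

$$
\langle\ell,v\rangle^2\le b^2\sum_k\langle\ell,h_k\rangle^2\qquad(\ell\in\mathcal D_r).
$$

The same holds after dilating all these functions by $t>0$. Condition 2 gives $\|v(t\,\cdot)\|^2\le Ab^2\sum_k\|h_k(t\,\cdot)\|^2$. The left side is at least $c\,t^{-D}w(2t)$, and the right side is at most $c'\,t^{-D}w(t)$. Hence $w(2t)/w(t)$ is bounded.

#### Step 2 – Doubling Is Sufficient

Suppose $w(2t)\le c_ww(t)$. We may take $w$ right-continuous. Choose an integer $m$ with $4^m>c_w$, and define

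$$
\tilde w(t)=w(0+)+\int_{(0,\infty)}\min(1,t/s)^{2m}\,dw(s).
$$

Then $w(t)\le\tilde w(t)\le w(t)+\sum_{j\ge0}4^{-mj}w(2^{j+1}t)\lesssim w(t)$. Also,

$$
\int_{|y|\le1}|e^{i\xi\cdot y}-1|^{2m}dy\asymp\min(1,|\xi|)^{2m}.
$$

Write $\Delta_y^m$ for the $m$-th difference with step $y$. The theorems of Plancherel and Tonelli give

$$
\|h\|^2\asymp w(0+)\int h(x)^2dx+\int_{(0,\infty)}\int_{|y|\le1}\int|\Delta^m_{y/s}h(x)|^2\,dx\,dy\,dw(s).
$$

Thus $\mathcal H$ is $(m+1)$-sampling, and Theorem 4(a) gives the upper bound.

#### Step 3 – The Lower Bound

*One pair of clusters.* Fix a real $\chi\in C_c^\infty$, not identically zero and supported in the unit ball. For a large integer $M$, put $\psi_k=\chi e^{ikx^{(1)}}$, viewed in the complexification of $\mathcal H$. For $M\le k\le3M$, doubling gives

$$
w(|\xi|)\lesssim w(M)(1+|\xi-ke_1|)^{\log_2c_w}.
$$

Since $\hat\chi$ decays rapidly, it follows that for these $k$,

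$$
\|\psi_k\|^2\lesssim w(M),\qquad|\langle\psi_k,\psi_{\pm2M}\rangle|\lesssim\frac{w(M)}{1+|k\mp2M|}.
$$

The function $v_0=\operatorname{Re}\psi_{2M}$ has $\|v_0\|^2\gtrsim w(M)$ for large $M$, because its Fourier transform concentrates in $|\xi|\ge M$. With independent standard Gaussians $\gamma_k,\gamma_k'$, define

$$
v=\frac{v_0}{\|v_0\|},\qquad G=\frac1{\sqrt M\,\|v_0\|}\sum_{k=M}^{3M}\big(\gamma_k\operatorname{Re}\psi_k+\gamma'_k\operatorname{Im}\psi_k\big).
$$

Then $\mathbb E\|G\|^2\le c_1$ for a constant $c_1$ independent of $M$, and $\mathbb E\langle G,v\rangle^2\lesssim1/M$.

Let $\ell$ be a stencil with at most $s$ points in the support of $\chi$. The sequence $p(k)=\langle\psi_k,\ell\rangle$ is a combination of at most $s$ geometric sequences with unimodular ratios. These sequences span a shift-invariant space of dimension at most $s$.

The orthogonal projection onto the restriction of this space to $\{0,\dots,M\}$ has trace at most $s$. So some diagonal entry, with index $j$, is at most $s/(M+1)$. Every $p'$ in the space then satisfies $|p'(j)|^2\le\frac s{M+1}\sum_{k=0}^M|p'(k)|^2$. Taking $p'(k)=p(k+2M-j)$ gives

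$$
|p(2M)|^2\le\frac sM\sum_{k=M}^{3M}|p(k)|^2,\qquad\text{and hence}\qquad\langle\ell,v\rangle^2\le s\,\mathbb E\langle\ell,G\rangle^2 .\tag{A.3}
$$

*Many pairs.* Put $\theta=9(1+c_1)\varepsilon$, which is at most $1$ for $\varepsilon\le\varepsilon_0$. Choose $M$ so large that $\mathbb E|\langle G,v\rangle|\le\theta/32$. Let $L=\lfloor K/2\rfloor$, and take $L$ translates $(v_j,G_j)$ of $(v,G)$ supported in disjoint balls.

For large $R$, use the centers $jRv\pm v_j$, $1\le j\le L$, together with $(L+1)Rv$ if $K$ is odd. Let the index $Y$ and the sign $\sigma$ be uniform, and independent of each other and of the noise. Set

$$
X=YRv+\theta\sigma v_Y+G_Y,\qquad f^*=YRv+\sigma v_Y .
$$

Then $\mathbb E\|X-f^*\|^2\le1+c_1$, and the law of $\|X-f^*\|$ does not depend on $R$.

Consider any rule with $S\le L/(8\theta^2)$ sensors. At least half of the balls contain at most $2S/L$ sensors. Given that $Y$ indexes such a ball, (A.3) and Lemma 1 show that the outputs for the two signs are within $\theta\sqrt{2S/L}\le\frac12$ in total variation. The rule therefore misses $f^*$ with probability at least $\frac18$.

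Choosing the other center of the same pair costs $4\theta+4\sigma\langle G_Y,v_Y\rangle$ more than choosing $f^*$. For large $R$, choosing any remaining center costs at least $4\theta$ more on the event $\|X-f^*\|\le R/4$. Off that event, the saving is at most $\|X-f^*\|^2$. By dominated convergence, uniformly over rules, the expected excess over $f^*$ is at least

$$
\frac\theta2-\frac\theta8-o_{R\to\infty}(1).
$$

For large $R$ this exceeds $\theta/4>2\varepsilon(1+c_1)$. Lemma 3 now gives $S_{\mathcal H}(K,\varepsilon)>L/(8\theta^2)$. ∎

### A.6. Proof of Theorem 6

We use two classical facts from several complex variables [13]. First, an increasing sequence of coherent subsheaves of $\mathcal O^r$ is stationary on each compact set. Second, membership of a germ in a given submodule of a stalk $\mathcal O_z^r$ is preserved under uniform limits on a neighborhood of $z$.

The extension map from $\mathcal H$ to $H^\infty(U)$, taken modulo functions vanishing on $\mathcal X$, has a closed graph. So an orthonormal sequence $(e_n)$ in $\mathcal H$ has uniformly bounded extensions $E_n$. Choose an open set $U'$ with $\mathcal X\subset U'\Subset U$. By Montel's theorem, we may pass to a subsequence and assume that $E_n$ converges uniformly on $U'$. Let $\mathcal E$ be the closed span of the $E_n$ in $H^\infty(U')$.

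Suppose condition 2 holds for some $r$ and $A$. For $F\in\mathcal E$, write

$$
\vec F(z_1,\dots,z_r)=(F(z_1),\dots,F(z_r)).
$$

By the first fact, there is an $M$ such that, at every point of $\mathcal X^r$, the germs of all $\vec E_n$ lie in the module generated by $\vec E_1,\dots,\vec E_M$. By the second fact, so does the germ of $\vec F$, for every $F\in\mathcal E$.

The coefficients in these local representations are holomorphic, hence locally bounded. Since $\mathcal X^r$ is compact, there is a least $b(F)<\infty$ such that

$$
\Big|\sum_{s=1}^ra_sF(x_s)\Big|^2\le b(F)^2\sum_{k=1}^M\Big|\sum_{s=1}^ra_se_k(x_s)\Big|^2\qquad(a\in\mathbb R^r,\ x\in\mathcal X^r).
$$

Apply the uniform boundedness principle to the functionals $F\mapsto\sum_sa_sF(x_s)$ for which the sum over $k$ is at most $1$. It gives $b(F)\le b\,\|F\|_{H^\infty(U')}$, with $b$ independent of $F$.

Thus $e_n-e_{n+1}$ is dominated on $\mathcal D_r$ by the operator $b^2\|E_n-E_{n+1}\|_{H^\infty(U')}^2\sum_{k\le M}e_k\otimes e_k$. Condition 2 yields

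$$
2\le AMb^2\|E_n-E_{n+1}\|_{H^\infty(U')}^2\longrightarrow0,
$$

which is a contradiction. ∎

## References

[1] Y. Li, J. A. Lara Benitez, R. Hong, A. Kratsios, P. D. McNicholas, M. V. de Hoop. Neural operators can discover functional clusters. arXiv:2602.23528, 2026.

[2] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

[3] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

[4] K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.

[5] M. Dolbeault, A. Cohen. Optimal pointwise sampling for $L^2$ approximation. *Journal of Complexity* 68, 2022. arXiv:2105.05545.

[6] P. Binev, A. Cohen, O. Mula, J. Nichols. Greedy algorithms for optimal measurements selection in state estimation using reduced models. *SIAM/ASA Journal on Uncertainty Quantification* 6, 2018.

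[7] N. Hegemann, A. Nouy, P. Trunschke. Sample-based almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces. arXiv:2407.06674.

[8] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[9] A. Hinrichs. Optimal importance sampling for the approximation of integrals. *Journal of Complexity* 26, 2010.

[10] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19, 2019.

[11] P. Borwein, T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen* 316, 2000.

[12] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[13] H. Grauert, R. Remmert. *Coherent Analytic Sheaves*. Springer, 1984.
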